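\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{Checkerboard order in a continuous stochastic model for cell sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Differential Adhesion Hypothesis predicts that two cell types with a negative surface tension form a checkerboard. Emily and Fran\c cois observed this pattern in simulations of a Gibbsian marked point process with Dirichlet cells. Their model has no underlying lattice, and alternation is frustrated at every vertex of the tiling. We prove that it nevertheless has long-range checkerboard order, at any temperature, once the tension is sufficiently negative. The positions of the nuclei alone then reveal, with probability close to one, whether two arbitrarily distant cells have the same type. This order is not periodic: it produces no Bragg peak. For symmetric types we also prove that the tissue is disordered when the tension is weak, and that the types demix when it is large and positive.
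\end{abstract}

\noindent
{\it {\bf Keywords: } Differential Adhesion - Gibbsian Model - Dirichlet Tessellation - Frustration - Long-Range Order.}

\section{Introduction}

In several epithelia, two kinds of cells alternate like the squares of a checkerboard. Well-known examples are the avian oviduct \cite{Hon86} and the auditory epithelium of the mouse \cite{Tog11}. Steinberg's Differential Adhesion Hypothesis (DAH) attributes such arrangements to a surface energy that depends on the types in contact \cite{Ste63}. A positive surface tension should separate two types, and a negative one should make them alternate.

Glazier and Graner tested these predictions on a lattice model \cite{Gla93}. Emily and Fran\c cois \cite{EF06,EF07} removed the lattice. Their cells are the Dirichlet (Voronoi) cells of a Gibbsian marked point process, and each contact is weighted by its length. In their simulations, a checkerboard emerges gradually as the adhesion strength grows. This leaves open whether the pattern is a local preference for unlike neighbors or an ordered state of the whole tissue.

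Two classical facts speak against an ordered state. First, three cells meet at each vertex, so at least one third of all contacts join cells of the same type. On the regular hexagonal tiling, this frustration prevents order at every temperature \cite{Wan50}. Second, particles in the plane do not ordinarily keep periodic order at positive temperature \cite{Mer68}, so there is no fixed checkerboard with which the tissue could be compared.

Earlier work falls into two groups. The first is rigorous. It establishes the existence of Gibbs measures for interactions defined on tessellations \cite{DDG12}, and phase transitions for Delaunay Potts models \cite{BBD04,AE16,AH21}, following the random-cluster method of \cite{GH96}. These transitions concern interactions that favor equal types, for which there is no frustration. The second group comes from physics, where antiferromagnetic order without positional order has been proposed and simulated \cite{Tim02,AP22}. The closest work is that of Weinstein, Abu Ahmad, Podolsky and Altman \cite{WAPA24}. They define a staggered magnetization by applying a matching algorithm to the positions, and they predict a transition for it. Their evidence comes from an effective lattice gauge theory and from simulations. We know of no earlier proof of such order in a continuum particle system.

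This article gives a proof for the model of Emily and Fran\c cois. Color the tiling with two colors so that the total length of the edges between equal colors is minimal. When the surface tension is sufficiently negative, this coloring agrees with the true types on nearly all of an arbitrarily large tissue, up to a single global exchange (Theorem~\ref{Th:Order}). No hard-core condition and no restriction on the activity are needed. Theorem~\ref{Th:Other} establishes the mixed and the sorted regimes, and Theorem~\ref{Th:Bragg} shows that the checkerboard is not periodic.

The reason for the order is that moving nuclei can make the frustrated contacts very short. The difficulty is to exploit this in arbitrary surroundings, without knowing the ground states. We replace each new nucleus of a mesh by a tiny convex polygon of nuclei, which cuts its cell into sectors of alternating types. In this way any defective region can be refilled with an almost perfect checkerboard that fits the rest of the tissue.

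Section~\ref{Sec:Model} defines the model and the order parameter. Section~\ref{Sec:Math} gives the energy estimate on which everything rests, and Section~\ref{Sec:Results} contains the three theorems. The geometric lemmas are proved in the Appendix.

\section{The continuous cell model and its order parameter}\label{Sec:Model}

\paragraph{The continuous model.}
The tissue fills the torus $\T=\R^2/L\Z^2$, without extracellular medium. A configuration is a set $\varphi=\{(x_1,\tau_1),\dots,(x_n,\tau_n)\}$ of distinct nuclei $x_i\in\T$ with types $\tau_i=\pm1$. We write $X$ for the set of nuclei. The Dirichlet cell $V_i$ of $x_i$ is a convex polygon, computed in the periodic extension of $X$ to the plane. The Hamiltonian of \cite{EF06} is
\begin{equation}\label{Eq:EF}
H(\varphi)=\sum_{i\sim j}\ell_{ij}\,J(\tau_i,\tau_j)+\lambda\sum_i(|V_i|-A_{\tau_i})^2 .
\end{equation}
The first sum runs over the edges of the tiling, $\ell_{ij}$ is the edge length, $|V_i|$ is the area, $J$ is symmetric, and $\lambda,A_\pm>0$. We set $H(\emptyset)=+\infty$. Let $\nu$ be $e^{zL^2}$ times the law of the Poisson process of intensity $z>0$ with independent uniform types. For an adhesion strength (inverse temperature) $\theta>0$, the law of the tissue is
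$$
\Pro(d\varphi)=Z^{-1}e^{-\theta H(\varphi)}\,\nu(d\varphi).
$$

\paragraph{Surface tensions.}
The surface tension is $\gamma=J(+,-)-\frac12\big(J(+,+)+J(-,-)\big)$. Except in Section~\ref{Sec:Other} we assume $\gamma\le0$, and we put $g=-\gamma$ and $a_\tau=J(\tau,\tau)-g$. Then $J(\tau,\tau')=\frac12(a_\tau+a_{\tau'})+g\mathbf 1\{\tau=\tau'\}$. An edge is \emph{homotypic} if its two cells have the same type, and \emph{heterotypic} otherwise. If $M$ denotes the total length of the homotypic edges, then
\begin{equation}\label{Eq:H}
H(\varphi)=\sum_i h_{\tau_i}(V_i)+gM(\varphi),
\end{equation}
where $h_\tau(V)=\frac12a_\tau\per V+\lambda(|V|-A_\tau)^2$ and $\per$ is the perimeter. We vary $g$ and keep $h_\pm$ fixed.

\paragraph{Assumptions.}
More generally, $h_\pm$ may be any measurable translation-invariant functions of a convex polygon such that, for some $K\ge1$ and $\beta\in[1,2]$,
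\begin{equation}\label{Eq:C}
K^{-1}w(V)\le h_\pm(V)\le Kw(V),\qquad w(V)=1+(\diam V)^\beta+|V|^2 .
\end{equation}
We also allow a bound $D\in[1,\infty]$ on the cell radius, by setting $H=+\infty$ when some point of $\T$ is farther than $D$ from $X$. Adding $|V|$ to $h_\pm(V)$ does not change $\Pro$. The following cases are therefore covered.
\begin{enumerate}
\item[(i)] The Hamiltonian (\ref{Eq:EF}) with $a_\pm>0$ and $D=\infty$. When $J(+,+)=J(-,-)$, the condition is simply $J(+,-)>0$.
\item[(ii)] The Hamiltonian (\ref{Eq:EF}) with $a_\pm=0$, as in the checkerboard simulations of \cite{EF06}, and $D<\infty$. Here one adds $|V|+(\diam V-2D)_+$ to $h_\pm$. A bound on cell size is also assumed in \cite[Proposition 1]{EF06}.
\item[(iii)] The area--perimeter energy $\lambda(|V|-A)^2+\lambda'(\per V-P)^2$ of \cite{Bi16}, with $\lambda'>0$, $\beta=2$ and $D=\infty$.
\end{enumerate}

\paragraph{The order parameter.}
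Let $\sigma(p)$ be the type of the cell containing $p\in\T$. Let $\hat\tau$ be an assignment of types that minimizes $M$ for the given nuclei, that is, a maximum cut of the contact graph weighted by edge lengths. Ties are broken by any measurable rule. Let $\hat\sigma(p)$ be the corresponding field. It depends on $X$ only, and involves no parameter of the model. In the spirit of \cite{WAPA24}, we measure checkerboard order by
$$
\mathcal M=\frac1{L^2}\int_\T\sigma(p)\hat\sigma(p)\,dp .
$$

\section{Local control of the energy}\label{Sec:Math}

Fix $\theta_0>0$. Unless stated otherwise, the positive constants $c,C$ depend only on $K,\beta,z,\theta_0$, and $R$ is larger than a threshold depending on the same quantities. We write $B(p,t)$ for a closed disc.

\paragraph{Blocks.}
For $U\subset\T$, define the energy in $U$ by
$$
\En(U)=\sum_i h_{\tau_i}(V_i)\frac{|V_i\cap U|}{|V_i|}+g\times(\text{length of the homotypic edges within }U).
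$$
This is a positive measure of total mass $H$. A cell $V$ has energy density at least $cw(V)/|V|\ge c(\diam V)^{\beta/2}$. If $\dist(p,X)\ge t$, every cell meeting $B(p,t/3)$ has diameter at least $2t/3$. Hence, in the periodic extension,
\begin{equation}\label{Eq:Void}
\dist(p,X)\ge t\quad\Longrightarrow\quad\En(B(p,t/3))\ge c\,t^{2+\beta/2}.
\end{equation}

Assume that $L/R$ is an integer at least $10$, and divide $\T$ into half-open squares of side $R$, called \emph{blocks}. Put
$$
E=R^{2.05},\qquad r=R^{0.83},
$$
so that $r^{5/2}/E\to\infty$. A block $Q$ is \emph{good} if $\En(Q)\le E$, and \emph{bad} otherwise. Two blocks are adjacent if they share a side or a corner. For a set $S$ of blocks, $|S|$ is its cardinality and $\En(S)$ is the energy in its union.

We shall use the following count. There are at most $2^{|S|+8n}$ sets of $n$ blocks all of whose connected components meet $S$. Indeed, such a set is found by testing the blocks of $S$ and then the neighbors of each block already found.

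\paragraph{The energy estimate.}
The important feature of the next result is that $g$ may be as large as $R^{1.1}$. For such $g$, a single homotypic line across a block already makes it bad.

\begin{prop}\label{Pro:Energy}
There is $R_0$ such that the following holds for $R\ge R_0$, $\theta\ge\theta_0$ and $0\le g\le R^{1.1}$. For every nonempty set $S$ of blocks and every $u\ge2E|S|$,
$$
\Pro(\En(S)\ge u)\le e^{-\theta u/10}.
$$
In particular $\Ex\,\En(Q)\le3E$ for every block $Q$.
\end{prop}

It rests on a deterministic statement, proved in the Appendix.

\begin{lemma}[repair]\label{Lem:Repair}
Let $0\le g\le R^{1.1}$, let $\Gamma$ be a nonempty set of blocks, and let $N=C_1R^2|\Gamma|$ for a suitable constant $C_1$. There is a list of at most $R$ pairs of sets $\Lambda\subset\Lambda^+\subset\T$, with $|\Lambda|\le N$, that has the following property. Suppose that $H(\varphi)<\infty$ and that all blocks outside $\Gamma$ and adjacent to it are good. Then, for one pair in the list:
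\begin{enumerate}
\item The configuration $\xi=\varphi\setminus\Lambda$ has at most $N$ points in $\Lambda^+$.
\item There is a set $\mathcal F$ of configurations in $\Lambda^+$, each with at most $N$ points, such that $\nu(\mathcal F)\ge R^{-200N}$ and
$$
H(\xi\cup\omega)\le H(\varphi)-\En(\Gamma)+N\qquad\text{for all }\omega\in\mathcal F,
$$
where $\En(\Gamma)$ is computed in $\varphi$.
\item The cells with nuclei outside $\Lambda^+$ are the same in $\varphi$ and in $\xi\cup\omega$. At most $N$ of them touch a cell with nucleus in $\Lambda^+$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Proposition \ref{Pro:Energy}.}
Fix $\Gamma$ and $v\ge E|\Gamma|$. Let $\mathcal A$ be the event that $\En(\Gamma)\ge v$ and that all blocks outside $\Gamma$ and adjacent to it are good. For each pair in the list, put
$$
G(\xi)=\mathbf 1\{|\xi\cap\Lambda^+|\le N\}\int\mathbf 1\{\omega\subset\Lambda^+,\ |\omega|\le N\}\,e^{-\theta H(\xi\cup\omega)}\,\nu(d\omega).
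$$
On $\mathcal A$, Lemma~\ref{Lem:Repair} gives
$$
e^{-\theta H(\varphi)}\le e^{-\theta v+\theta N}R^{200N}\sum_{\rm pairs}G(\varphi\setminus\Lambda).
$$
The measure $\nu$ satisfies $\iint f(\xi,\omega)\,\nu(d\xi)\nu(d\omega)=\int\sum_{\omega\subset\varphi}f(\varphi\setminus\omega,\omega)\,\nu(d\varphi)$ for $f\ge0$. A configuration with at most $2N$ points in $\Lambda^+$ has at most $4^N$ subsets there. Integrating first over the points in $\Lambda$, we get $\int G(\varphi\setminus\Lambda)\,\nu(d\varphi)\le e^{z|\Lambda|}4^NZ$. Since $N\le C_1R^{-0.05}v$, it follows for large $R$ that
$$
\Pro(\mathcal A)\le R\,e^{-\theta v}\big(4e^{z+\theta}R^{200}\big)^N\le e^{-\theta v/2}.
$$

Now suppose that $\En(S)\ge u$. Let $\Gamma$ be the union of the components of the set of bad blocks that meet $S$. The good blocks of $S$ carry energy at most $u/2$, so $\mathcal A$ occurs for this $\Gamma$ with $v=\max(u/2,E|\Gamma|)$. Summing over $\Gamma$ gives
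$$
\Pro(\En(S)\ge u)\le\sum_{n\ge1}2^{|S|+8n}e^{-\theta u/8-\theta En/4}\le e^{-\theta u/10}.
$$
The bound on the mean follows by integration. \eop

\section{Results}\label{Sec:Results}

\subsection{Checkerboard order}

\begin{theorem}\label{Th:Order}
Consider the Hamiltonian (\ref{Eq:H}) under assumption (\ref{Eq:C}), and let $z,\theta_0>0$. There are constants $g_*$ and $C$ such that, for all $g\ge g_*$, $\theta\ge\theta_0$ and $L\ge20g$,
$$
\Ex M\le Cg^{-0.95}L^2
\qquad\text{and}\qquad
\sup_{p,q\in\T}\Pro\big(\sigma(p)\sigma(q)\ne\hat\sigma(p)\hat\sigma(q)\big)\le Cg^{-1/22}.
$$
In particular $\Ex\mathcal M^2\ge1-2Cg^{-1/22}$, uniformly in the size of the tissue.
\end{theorem}

We first record a topological fact. The boundary of a set of cells has even degree at every vertex, so it splits into edge-disjoint simple cycles. Given $p$ and $q$, call a simple cycle \emph{relevant} if it is non-contractible or bounds a disc containing $p$ or $q$. If the set of cells contains exactly one of $p,q$, then one of its boundary cycles is relevant.

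The blocks met by a relevant cycle form a connected set. If there are $n$ of them, one is within distance $2nR$ of $p$ or $q$. This is trivial for $n\ge L/R$, and for smaller $n$ the cycle is contractible and has diameter at most $2nR$. Thus at most $C^n$ sets of $n$ blocks arise from relevant cycles.

\paragraph{Proof of Theorem \ref{Th:Order}.}
Choose $R$ between $g^{1/1.1}$ and $2g^{1/1.1}$ so that $L/R$ is an integer. Then $R^{1.1}/3\le g\le R^{1.1}$, and Proposition~\ref{Pro:Energy} gives
\begin{equation}\label{Eq:M}
\Ex M/L^2\le3E/(gR^2)\le9R^{-1.05}.
\end{equation}
This proves the first bound.

For the second, we use the comparison familiar from the decoding of surface codes \cite{DKLP02}. Call a cycle \emph{heavy} if at least half of its length is homotypic for the true types $\tau$. Split the boundary of $\{\sigma\ne\hat\sigma\}$ into simple cycles. Each of its edges is homotypic for exactly one of $\tau$ and $\hat\tau$.

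Reversing $\hat\tau$ inside a contractible cycle changes the status of the edges of that cycle and of no others. This cannot decrease the homotypic length of $\hat\tau$, so the cycle is heavy. The non-contractible cycles, taken together, also bound a set of cells. By the same argument, if there are any, one of them is heavy. Consequently, $\sigma(p)\sigma(q)\ne\hat\sigma(p)\hat\sigma(q)$ implies that there is a heavy relevant cycle. Let $\ell$ be its length.

Suppose that $\ell\ge R$. An arc of length at most $R$ meets at most four blocks, so the cycle meets a set $S$ of $n\le8\ell/R$ blocks. Then
$$
\En(S)\ge g\ell/2\ge gRn/16\ge2En .
$$
By Proposition~\ref{Pro:Energy}, this case has probability at most $\sum_{n\ge1}C^ne^{-\theta En/5}\le R^{-1}$.

Suppose that $\ell<R$. The cycle is then contractible and surrounds, say, $p$. Choose $b\in\{R,R/2,R/4,\dots\}$ with $b/2<\ell\le b$. The disc $B(p,b)$ contains homotypic length at least $b/4$. By translation invariance and Markov's inequality, this has probability at most $4\pi b\,\Ex M/L^2$. Summing over $b$ and using (\ref{Eq:M}), we obtain $CR^{-0.05}\le Cg^{-1/22}$.

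The bound on $\Ex\mathcal M^2$ follows by integrating over $p$ and $q$. \eop

\subsection{Mixing and cell sorting}\label{Sec:Other}

We now take $h_+=h_-=h$, satisfying (\ref{Eq:C}), and allow both signs of $\gamma$. For $\gamma\le0$ the Hamiltonian is (\ref{Eq:H}). For $\gamma>0$ it is $\sum_ih(V_i)+\gamma M'$, where $M'$ is the heterotypic length. In (\ref{Eq:EF}), this amounts to keeping the smaller of $J(+,+)=J(-,-)$ and $J(+,-)$ fixed.

\begin{theorem}\label{Th:Other}
Fix $z,\theta>0$.
\begin{enumerate}
\item There are $\gamma_0,c,C>0$ such that, for $|\gamma|\le\gamma_0$, all large $L$ and all $p,q\in\T$,
$$
\Ex\,\big|\Ex(\sigma(p)\sigma(q)\mid X)\big|\le Ce^{-c\dist(p,q)}.
$$
Thus no rule based on the nuclei predicts $\sigma(p)\sigma(q)$ asymptotically better than chance, and $\Ex\mathcal M^2=O(L^{-2})$.
\item For every $\varepsilon>0$ there is $\gamma_1$ such that $\Pro(\sigma(p)\ne\sigma(q))\le\varepsilon$ for $\gamma\ge\gamma_1$, all large $L$ and all $p,q\in\T$.
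\end{enumerate}
\end{theorem}

The second statement expresses demixing. As the numbers of cells of the two types are not fixed, one type occupies nearly the whole torus.

\paragraph{Proof.}
Take $\theta_0=\theta$ and $R\in[R_1,2R_1]$, where $R_1$ is a large constant and $L/R$ is an integer.

\emph{Energy estimate for $\gamma>0$.} In this case we define $\En$ with $g=0$, so that it depends on $X$ only. We claim that Proposition~\ref{Pro:Energy} holds uniformly in $\gamma>0$. The law of $X$ is that of the model with $g=0$, reweighted by the average $I(X)$ of $e^{-\theta\gamma M'}$ over all assignments of types.

In the situation of Lemma~\ref{Lem:Repair}, let $I_1$ be the same average for the graph formed by the cells with nuclei outside $\Lambda^+$. Deleting edges gives $I(\varphi)\le I_1$. In $\xi\cup\omega$, impose type $+$ on the at most $2N$ cells with nuclei in $\Lambda^+$ and on their at most $N$ other neighbors. The FKG inequality gives $I(\xi\cup\omega)\ge4^{-N}2^{-N}I_1$. The proof of Proposition~\ref{Pro:Energy} therefore applies, with a harmless additional factor $8^N$.

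\emph{Regular blocks.} Let $Q^+$ be the union of $Q$ and its eight neighbors. Call $Q$ \emph{regular} if $\En(Q^+)<18E$. By (\ref{Eq:Void}), the cells that come within $R/2$ of a regular block have diameter at most $2r$ and lie in $Q^+$. Their number and total perimeter are at most $CE$. By Euler's formula, so is the number of edges between them.

Suppose that events $\mathcal A_Q$ are attached to the blocks. Suppose also that, given $\varphi$, those attached to regular blocks with disjoint sets $Q^+$ are independent and have probability at most $e^{-\theta E}$. Then
\begin{equation}\label{Eq:Sparse}
\Pro(\text{every }Q\in S\text{ is irregular or satisfies }\mathcal A_Q)\le(2e^{-\theta E})^{|S|/25}.
\end{equation}
To see this, select at least $|S|/25$ blocks of $S$ with disjoint sets $Q^+$, and sum over the subset of those that are irregular. By Proposition~\ref{Pro:Energy}, any $j$ of them are all irregular with probability at most $e^{-\theta Ej}$.

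\emph{Part 1.} Given $\varphi$, place Poisson points, called bonds, at rate $\theta|\gamma|$ on the favorable edges. These are the heterotypic edges if $\gamma\le0$ and the homotypic edges otherwise. Given $X$, the joint density of types and bonds depends on the types only through the condition that all bonds lie on favorable edges. Given $X$ and the bonds, the types in any cluster of bonded cells can thus be reversed without changing the law. It suffices to bound the probability that $p$ and $q$ lie in the same cluster.

Let $\mathcal A_Q$ be the event that a cell meeting $Q$ carries a bond. For regular $Q$, its conditional probability is at most $C\theta|\gamma|E$, which is below $e^{-\theta E}$ if $\gamma_0$ is small. If $\dist(p,q)\ge2R$, a cluster containing both points meets a connected set of at least $\dist(p,q)/2R$ blocks, including the block of $p$. Each of them is irregular or satisfies $\mathcal A_Q$. Summing (\ref{Eq:Sparse}) over these sets gives exponential decay.

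\emph{Part 2.} Given $X$, the types form an Ising ferromagnet. In its random-cluster representation \cite[Chapters 1 and 3]{Gri06}, cells joined by open edges have equal types. Given all other edges, an edge of length $\ell$ is closed with probability at most $2/(1+e^{\theta\gamma\ell})\le e^{-\theta\gamma\ell/2}$. We may therefore close the edges independently with the last probability, and bound the probability of a closed relevant cycle.

A relevant cycle shorter than $1/R$ passes within $1/R$ of $p$ or $q$. The part of a cell $V$ within $1/R$ of its boundary has area at most $\per V/R$. By translation invariance, this case has probability at most $CE/R^3$.

Let $\mathcal A_Q$ be the event that a closed edge of length at least $R^{-4}$ comes within distance $1$ of $Q$. For regular $Q$ and large $\gamma$, its conditional probability is at most $e^{-\theta E}$. A closed cycle of length at least $1/R$ that meets a regular block $Q$ forces $\mathcal A_Q$, since there are at most $CE$ edges nearby. By (\ref{Eq:Sparse}),
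$$
\Pro(\sigma(p)\ne\sigma(q))\le CE/R^3+\sum_{n\ge1}C^n(2e^{-\theta E})^{n/25},
$$
which is below $\varepsilon$ if $R_1$ was chosen large enough. \eop

\subsection{Absence of periodicity}

For $k\in(2\pi/L)\Z^2$, put $m(k)=L^{-2}\sum_j\tau_je^{\ii k\cdot x_j}$. A periodic checkerboard would have a Bragg peak, that is, a wave vector bounded away from zero at which $|m(k)|$ stays of order one. The next result excludes this, including in the regime of Theorem~\ref{Th:Order}. In this subsection, constants may depend on all parameters except $L$, and $R$ stays between two large constants.

\begin{theorem}\label{Th:Bragg}
Consider the Hamiltonian (\ref{Eq:EF}) with $a_\pm>0$, $g\ge0$ and $D=\infty$. For all $z,\theta,k_0>0$ there is $C$ such that, for large $L$,
$$
\sup_{|k|\ge k_0}\Ex|m(k)|^2\le C(\log L)^{-1/2}.
$$
\end{theorem}

We follow Mermin's argument \cite{Mer68}. The interaction is neither smooth nor of bounded range, and the following lemma, proved in the Appendix, replaces his hypotheses on the potential.

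\begin{lemma}[deformation]\label{Lem:Def}
Under the conditions of Theorem~\ref{Th:Bragg}, every moment of the number $n_Q$ of nuclei in a block is bounded uniformly in $L$. Let $v$ be a unit vector, let $\kappa\in(2\pi/L)\Z^2$ satisfy $0<|\kappa|\le1$, and put $\partial=\sum_je^{-\ii\kappa\cdot x_j}\,v\cdot\nabla_{x_j}$. Then
$$
|\Ex\,\partial F|\le C|\kappa|L\,(\Ex|F|^2)^{1/2}
$$
for every smooth $F$ such that $F$ and $\partial F$ grow at most polynomially in the number of nuclei.
\end{lemma}

\paragraph{Proof of Theorem \ref{Th:Bragg}.}
Put $\mu=\Ex|m(k)|^2$ and $F_\kappa=m(k+\kappa)\overline{m(k)}$. Parseval's identity for the function $\sum_j\tau_je^{\ii k\cdot x_j}\mathbf 1_{x_j+[0,1]^2}$ gives $\sum_{|\kappa|\le1}|m(k+\kappa)|^2\le CL^{-2}\sum_Qn_Q^2$. Hence
$$
\sum_{|\kappa|\le1}\Ex|m(k+\kappa)|^2\le C,\qquad\sum_{|\kappa|\le1}\Ex|F_\kappa|^2\le C .
$$
In particular $\mu\le C$. With $v=k/|k|$ we have
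$$
\partial F_\kappa=\ii\,v\cdot(k+\kappa)\,|m(k)|^2-\ii\,|k|\,|m(k+\kappa)|^2 .
$$
Consider the vectors with $0<|\kappa|\le\min(1,k_0/2)$. All but $C/\mu$ of them satisfy $\Ex|m(k+\kappa)|^2\le\mu/4$. For these, $|\Ex\,\partial F_\kappa|\ge k_0\mu/4$, and Lemma~\ref{Lem:Def} gives $\Ex|F_\kappa|^2\ge c\mu^2(|\kappa|L)^{-2}$. Over all the vectors considered, the numbers $(|\kappa|L)^{-2}$ are at most $1$ and have sum at least $c\log L$. Therefore $\mu^2(c\log L-C/\mu)\le C$, and so $\mu^2\log L\le C$. \eop

\section{Discussion}

Theorems~\ref{Th:Order} and~\ref{Th:Other} establish the three regimes that the DAH predicts for two cell types: a checkerboard, a disordered mixture and a sorted tissue. The order parameter $\Ex\mathcal M^2$ tends to zero on a whole interval of tensions, and stays close to one when the tension is sufficiently negative. This proves, in a continuum model, a transition of the kind predicted in \cite{WAPA24}. In the ordered regime, an image of the nuclei without any marker determines the two cell populations, apart from a small fraction of the area.

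The checkerboard simulations of \cite{EF06} use $J(+,+)=J(-,-)=1$ and $J(+,-)=0$. If $\theta\lambda$ is held fixed and the cell radius is bounded, the parameter $\theta$ of that study plays the role of $g$ in case (ii). The tissue is then disordered for small adhesion strength and ordered for large adhesion strength.

The results have limits. The threshold $g_*$ given by the proof is far larger than the values used in simulations. We have not shown that there is a single transition point, and we make no claim of a singularity in the free energy. The case $J(+,-)=0$ without a bound on the radius remains open, because very elongated cells then cost no energy. Engulfment, which involves a medium, is not treated. Finally, Theorem~\ref{Th:Bragg} does not say whether the checkerboard keeps a preferred orientation over long distances.

\section*{Appendix}

We first show how to remove almost all homotypic length around cells of regular shape. We repeatedly use the fact that the boundary of a convex set has length at most $2\pi b$ inside a disc of radius $b$. As before, $R$ is large and $L\ge10R$.

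\begin{lemma}[splitting]\label{Lem:Split}
Let $\psi=\xi\cup Y$, where $\xi$ is a configuration and $Y$ is a finite set of further nuclei without types. Write $W_x$ for the cells of $\psi$. Suppose that each cell $W_y$, $y\in Y$, has $d_y\le R^{2.5}$ edges and satisfies
\begin{equation}\label{Eq:Fat}
B(y,\tfrac25s_y)\subset W_y\subset B(y,\tfrac43s_y)\qquad\text{for some }s_y\in[1/R,R/10].
\end{equation}
Put
$$
\Sigma=\sum_{y\in Y}\Big(1+s_y^{2+\beta/2}+d_y(1+s_y^\beta)\Big).
$$
There is a configuration of at most $C\Sigma$ points, at mutual distances at least $R^{-51}$, with the following property. If $\omega$ is obtained from it by moving each point by at most $R^{-80}$, then:
\begin{enumerate}
\item every point of $\omega$ is within $3R^{-40}$ of $Y$, and conversely;
\item the cells $V$ of the points of $\omega$ in the tiling of $\xi\cup\omega$ satisfy $\sum w(V)\le C\Sigma$;
\item the homotypic edges of these cells have total length at most $R^{-2}\Sigma$.
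\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{Lem:Split}}\

{\bf 1. Construction.} Give opposite labels $\pm$ to the two sides of every edge of every cell $W_y$, $y\in Y$. If one side belongs to a point of $\xi$, let its label be the type of that point.

Fix $y\in Y$ and write $s=s_y$ and $k=8+\lceil s^{2-\beta/2}\rceil\le R^2$. Divide the circle of directions at $y$ into equal arcs of angle $\alpha\in[R^{-10},2R^{-10}]$, their number being a multiple of $k$. The middle ray of each arc leaves $W_y$ through an edge (choose either edge at a vertex). Give the arc the label of the inner side of that edge. Next choose $k$ equally spaced endpoints of arcs, called \emph{reference directions}, and relabel the two arcs adjacent to each of them $+$ and $-$.

Call a maximal run of arcs with equal labels a \emph{sector}. There are at most $d_y+3k$ sectors. Their labels alternate and their angles lie in $[\alpha,2\pi/k]$. Let $v_j$ be the intersection of the tangents to the unit circle at the two ends of sector $j$, so that $1\le|v_j|<2$. With $\epsilon=R^{-40}$, replace $y$ by the points $y+\epsilon v_j$, each having the label of its sector as its type. The arguments of distinct $v_j$ differ by at least $\alpha$. The claims about the number and separation of the points follow, and so does item 1.

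After the perturbation, these points are $y_j=y+\epsilon v_j'$ with $|v_j'-v_j|\le R^{-40}$. We call them the \emph{daughters} of $y$. A point of $\xi$ is its own only daughter.

{\bf 2. Daughter cells stay near the mother cell.} Let $p$ lie in the cell of a daughter of $x\in\psi$, with $|p-x|\le R$. We claim that
\begin{equation}\label{Eq:Near}
\dist(p,W_x)\le R^{-35}.
\end{equation}
For another nucleus $x'$ of $\psi$, consider the affine function $f(q)=|q-x'|^2-|q-x|^2$. If $x,x'\in\xi$, then $f(p)\ge0$ and $f(x)\ge0$. Otherwise $|p-x'|\ge|p-x|-6\epsilon$ gives $f(p)\ge-12\epsilon R$, and (\ref{Eq:Fat}) gives $f(x)\ge R^{-2}/2$. In both cases $f\ge0$ at $p+24\epsilon R^3(x-p)$. This point therefore belongs to $W_x$, which proves (\ref{Eq:Near}). By convexity, the daughter cells of $y$ lie in $B(y,2s)$.

{\bf 3. Daughter cells follow the sectors.} Let $p=y+tu$ lie in the cell of $y_j$, with $|u|=1$ and $t\ge R^{-10}$. Expanding $|p-y_j|^2\le|p-y_l|^2$ gives $u\cdot(v_l-v_j)\le CR^{-30}$ for all $l$.

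Suppose that the angular distance $\phi$ from $u$ to sector $j$ is at least $\alpha/4$. We also have $\phi\le\pi-\alpha/2$. Let $l$ be the sector adjacent to $j$ at the end nearer to $u$. The vector $v_l-v_j$ is tangent to the unit circle at that end and has length at least $\alpha$. Hence $u\cdot(v_l-v_j)\ge\alpha\sin\phi\ge R^{-20}/8$, a contradiction. Thus, outside $B(y,R^{-10})$, the cell of $y_j$ lies in sector $j$ widened by $\alpha/4$ on each side.

In particular each daughter cell has area at most $Cs^2/k$. Their total area is at most $4\pi s^2$ and their diameters are at most $4s$. The sum of $w$ over them is at most
$$
C(d_y+k)(1+s^\beta)+Cs^4/k\le C\big(1+s^{2+\beta/2}+d_y(1+s^\beta)\big).
$$
This proves item 2.

{\bf 4. Homotypic edges.} The \emph{special points} of $y$ are $y$ itself, the vertices of $W_y$, and the points where the reference rays leave $W_y$. Let $p$ lie on an edge between a daughter $y_j$ of $y$ and a daughter of $x\in\psi$. Assume that $p$ is farther than $R^{-6}$ from the special points of $y$, and also from those of $x$ if $x\in Y$. We show that the edge is heterotypic.

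If $x=y$, the two widened sectors overlap. They are therefore consecutive and have opposite labels.

Let $x\ne y$. By (\ref{Eq:Near}), the disc $B(p,R^{-35})$ meets both $W_y$ and $W_x$, so it contains a point $q$ of an edge $e$ of $W_y$. The point $q$ is farther than $R^{-6}/2$ from the special points of $y$. By (\ref{Eq:Fat}), every segment from $y$ to $e$ meets $e$ at an angle whose sine is at least $0.3$. The triangle with base $e$ and apex $y$, together with its mirror image in $e$, thus covers $B(q,R^{-6}/8)$. These triangles lie in the two cells that share $e$. Since $W_x$ meets the interior of this disc, $e$ is the edge between $W_y$ and $W_x$.

The rays from $y$ within angle $3\alpha$ of $q-y$ meet the line of $e$ within $Cs\alpha\le R^{-8}$ of $q$. They all leave $W_y$ through the interior of $e$, and none is a reference ray. By step 3, sector $j$ contains a whole arc of such rays. This arc was not relabeled, so the type of $y_j$ is the label of its side of $e$. The same holds for the daughter of $x$, by the same argument if $x\in Y$ and by construction if $x\in\xi$. The two types are opposite, as claimed.

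Each daughter cell of $y$ has boundary length at most $2\pi R^{-6}(1+d_y+k)\le CR^{-3.5}$ within $R^{-6}$ of the special points of $y$. There are at most $C\Sigma$ daughters of points of $Y$, and item 3 follows. \eop

\paragraph{Proof of Lemma \ref{Lem:Repair}}\

We cut along a layer of low energy, in the spirit of Ruelle's estimates \cite{Rue70}. We fill the hole with a graded mesh, as in Delaunay refinement \cite{Rup95}, and then apply Lemma~\ref{Lem:Split}. Throughout, $V_x$ and $\En$ refer to $\varphi$.

{\bf 1. The cut.} Let $\rho$ be the sup-norm distance to the union of the blocks of $\Gamma$. For $t\in60r\Z\cap[R/4,3R/4]$, put
$$
\Lambda=\{\rho\le t\},\qquad\delta(p)=\dist(p,\Lambda),\qquad\Lambda^+=\{\delta\le10r\},\qquad\mathcal L=\{|\rho-t|<30r\}.
$$
These pairs $(\Lambda,\Lambda^+)$ form the list, and $|\Lambda|\le9R^2|\Gamma|$. There are at least $cR/r$ layers $\mathcal L$. They are disjoint and lie in at most $8|\Gamma|$ good blocks. We choose $t$ so that
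$$
\En(\mathcal L)\le C|\Gamma|Er/R=CR^{1.88}|\Gamma| .
$$
For $p\in\mathcal L$, the disc $B(p,r/3)$ meets at most four blocks, all good. By (\ref{Eq:Void}), $\dist(p,X)<r$.

The layer contains every point within $5r$ of $\{0<\delta\le20r\}$. By convexity, a nucleus $x$ with $0<\delta(x)\le20r$ has $V_x\subset B(x,r)\subset\mathcal L$. Hence
\begin{equation}\label{Eq:Layer}
\sum_{x\in X:\ 0<\delta(x)\le20r}w(V_x)\le CR^{1.88}|\Gamma| .
\end{equation}
As $w\ge1$, this also bounds the number of such nuclei, which proves item 1. Write $\xi_0=\xi\cap\Lambda^+$ and $\xi_1=\xi\setminus\Lambda^+$. A disc of radius $6r$ contains at most $CE$ points of $\xi_0$, since their cells lie in at most four good blocks.

{\bf 2. The mesh.} The set $\Lambda$ is a union of $|\Gamma|$ squares of side $R+2t$. Let $\Delta$ be the union of their boundaries, and put
$$
s(p)=R^{-1}+\tfrac14\min\{\dist(p,\Delta),\,1+\delta(p)\}.
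$$
This function is $\frac14$-Lipschitz. It is less than $1$ in $\Lambda$, and equals $R^{-1}+\delta/4$ outside.

Start from $Y=\emptyset$. As long as some $y$ with $\delta(y)\le4r$ satisfies $\dist(y,\xi\cup Y)>s(y)$, add it to $Y$. The procedure stops because $s\ge1/R$. At the end, $\psi=\xi\cup Y$ satisfies
\begin{equation}\label{Eq:Cover}
\dist(p,\psi)\le s(p)\qquad\text{whenever }\delta(p)\le20r .
\end{equation}
For $\delta(p)>4r$ this holds because $\dist(p,\xi)<r\le s(p)$.

Write $s_y=s(y)\le2r$. If $y\in Y$ and $x$ is another point of $\psi$, then $|x-y|>\min(s(x),s_y)\ge s_y-|x-y|/4$, so $|x-y|\ge\frac45s_y$. If $p\in W_y$ and $|p-y|\le3r$, then (\ref{Eq:Cover}) gives $|p-y|\le s_y+|p-y|/4$. With convexity, these two facts prove (\ref{Eq:Fat}).

{\bf 3. The old cells hardly grow.} Let $\varphi'=\xi\cup\omega$, where every point of $\omega$ is within $1/R$ of $Y$ and conversely. The case $\varphi'=\psi$ is allowed. Write $V_x'$ for its cells.

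Every point of $\{\delta=8r\}$ is within $r$ of $\xi$. In either tiling, the cells of removed or added nuclei thus stay in $\{\delta<8r\}$, and those of $\xi_1$ stay in $\{\delta>8r\}$. The two tilings coincide on the latter set. So the cells of $\xi_1$, their edges and their neighbors are unchanged. A cell of $\xi_1$ that touches a cell of $\xi_0$ has its nucleus in $\{\delta\le12r\}$, and item 3 follows from (\ref{Eq:Layer}).

Suppose now that $b=\dist(p,\varphi')>\dist(p,\varphi)$. Then $p$ was in the cell of a removed nucleus, so $\delta(p)<8r$ and $\delta(p)\le b$. By (\ref{Eq:Cover}), $b\le s(p)+1/R\le2/R+(1+b)/4$, whence $b\le1$. The bound $D$ on the cell radius is therefore preserved.

If moreover $p\in V'_x$ with $x\in\xi$, then $B(p,b)$ meets both $\Lambda$ and its complement. Thus $\dist(p,\Delta)\le b$ and $b\le2/R+b/4$, so $b\le3/R$. We have shown that
\begin{equation}\label{Eq:Grow}
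V'_x\subset V_x\cup B(x,3/R),\qquad\text{and hence}\quad w(V_x')\le Cw(V_x),\qquad x\in\xi_0 .
\end{equation}
A point of an edge of $\varphi'$ between $x,x'\in\xi_0$ therefore lies in $V_x\cap V_{x'}$ or in $B(x,3/R)$. The homotypic edges between points of $\xi_0$ thus have energy at most
\begin{equation}\label{Eq:Old}
\En(\mathcal L)+6\pi g|\xi_0|/R\le CR^{1.98}|\Gamma| .
\end{equation}

{\bf 4. The cost of the mesh.} We show that $\Sigma\le CR^2|\Gamma|$. The discs $B(y,s_y/3)$ are disjoint, and $s\le2s_y$ on each of them. The number of points with $s_y\le2$ is therefore at most
$$
C\int_{\{\delta\le9\}}\frac{dp}{s(p)^2}\le CR^2|\Gamma|+CR|\Gamma|\int_0^1\frac{db}{(R^{-1}+b/4)^2}\le CR^2|\Gamma| .
$$
If $s_y>2$, then $\delta(y)\ge s_y$ and $\dist(y,\xi)\ge s_y$, so $\dist(y,X)\ge s_y$. The corresponding discs lie in $\mathcal L$, and (\ref{Eq:Void}) gives $\sum_{s_y>2}s_y^{2+\beta/2}\le C\En(\mathcal L)$. Together,
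\begin{equation}\label{Eq:Size}
\sum_{y\in Y}\big(1+s_y^{2+\beta/2}\big)\le CR^2|\Gamma| .
\end{equation}

A neighbor $x$ of $y\in Y$ in $\psi$ satisfies $|x-y|\le\frac83s_y\le6r$, so $x\in Y\cup\xi_0$. Also $\diam W_x\ge|x-y|/2\ge\frac25s_y$. With $b_x=1+(\diam W_x)^\beta$, the edge between $x$ and $y$ contributes at most $C\min(b_x,b_y)$ to $\sum_yd_y(1+s_y^\beta)$. By Euler's formula on the torus, any $n$ cells of $Y\cup\xi_0$ share at most $3n$ edges. Apply this to the sets $\{x:b_x>b\}$ and integrate over $b>0$. Using (\ref{Eq:Layer}), (\ref{Eq:Grow}) and (\ref{Eq:Size}), we obtain
$$
\sum_{y\in Y}d_y(1+s_y^\beta)\le C\sum_{x\in Y\cup\xi_0}b_x\le CR^2|\Gamma| .
$$

It remains to bound $d_y$. A neighbor $x\in Y$ of $y$ has $\frac43s_x\ge\frac25s_y$, so the number of such neighbors is bounded by a packing argument. By step 1, $y$ has at most $CE$ neighbors in $\xi_0$. Hence $d_y\le R^{2.5}$.

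{\bf 5. Conclusion.} Apply Lemma~\ref{Lem:Split}, and let $\mathcal F$ be the set of the resulting configurations $\omega$. Each has one point of prescribed type in each of $n\le C\Sigma$ disjoint discs of radius $R^{-80}$, all within $\Lambda^+$. For $C_1$ large, $n\le N$ and
$$
\nu(\mathcal F)=(z\pi R^{-160}/2)^n\ge R^{-200N}.
$$
Let $H_1$ be the energy of the cells of $\xi_1$ and of their homotypic edges. These lie outside $\Gamma$, so $H(\varphi)\ge H_1+\En(\Gamma)$. By (\ref{Eq:Layer}), (\ref{Eq:Grow}), (\ref{Eq:Old}) and Lemma~\ref{Lem:Split},
$$
H(\xi\cup\omega)\le H_1+CR^{1.98}|\Gamma|+C\Sigma+gR^{-2}\Sigma\le H_1+N .
$$
This proves item 2. \eop

\paragraph{Proof of Lemma \ref{Lem:Def}}\

{\bf 1. Moments.} Let $d_j$ be the number of edges of $V_j$, and let $\varrho_j$ be the least positive integer with $V_j\subset B(x_j,\varrho_j)$. Put $T_Q=\sum_{x_j\in Q}d_j\varrho_j^5$. Let $Q^t$ be the $t$-neighborhood of $Q$ in the periodic extension. Proposition~\ref{Pro:Energy} gives $\Ex\,\En(Q^t)^a\le C_at^{2a}$ for all $a,t\ge1$.

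Let $\varrho$ be the largest $\varrho_j$ with $x_j\in Q$, or $1$ if $Q$ contains no nucleus. If $\varrho$ exceeds an integer $t$, some point of $Q^t$ is at distance $t$ from $X$. Then (\ref{Eq:Void}) gives $\En(Q^{2t})\ge ct^{5/2}$, so $\Pro(\varrho>t)\le C_at^{-a/2}$. We have $n_Q\le K\En(Q^\varrho)$, and for $x_j\in Q$ the degree $d_j$ is at most the number of nuclei in $Q^{2\varrho}$. Decomposing according to $\varrho$ and using H\"older's inequality, we find that all moments of $n_Q$, and then of $T_Q$, are bounded uniformly in $L$.

{\bf 2. Motion of a vertex.} Let the nuclei move with a real velocity field $u$ whose first and second derivatives are bounded by $\eta$. Let $o$ be a vertex of $V_j$ at distance $b\le\varrho_j$ from exactly three nuclei. Write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and $\zeta=\dot o-u(o)$. Since the three distances remain equal, the function
$$
\phi(\alpha)=e(\alpha)\cdot\big(u(o+be(\alpha))-u(o)\big)-e(\alpha)\cdot\zeta
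$$
takes the same value at three points of the circle. So $\phi'$ has at least three zeros. The first two derivatives of the first term are bounded by $C_2\eta\varrho_j^2$, with $C_2$ an absolute constant. If $|\zeta|>2C_2\eta\varrho_j^2$, the zeros of $\phi'$ lie within angle $\pi/6$ of $\pm\zeta$, and $\phi'$ is strictly monotone on these two arcs. This is impossible, so $|\dot o-u(x_j)|\le C\eta\varrho_j^2$.

Write $H=\sum_jf_j$, where $f_j$ is $h_{\tau_j}(V_j)$ plus $g/2$ times the homotypic length on $\partial V_j$. For almost every configuration with at least two nuclei, all vertices are of the kind just considered. With a single nucleus, $H$ is constant. Thus, almost everywhere,
\begin{equation}\label{Eq:Rate}
|\dot f_j|\le C\eta\,d_j\varrho_j^5 .
\end{equation}

{\bf 3. Integration by parts.} Condition on the number $n$ of nuclei and on their types, and label the nuclei at random. Where the nuclei are distinct, $H$ is locally Lipschitz. Indeed, the ends of an edge along its bisector are locally maxima and minima of finitely many smooth functions, and $|V_j|=\frac14\sum_{l\sim j}\ell_{jl}|x_j-x_l|$.

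For a smooth real vector field $U$ on $\T^n$ with flow $\Phi_t$, put $\Psi_U=\theta\,U\cdot\nabla H-\operatorname{div}U$. The fields used below have flows that keep the nuclei distinct, and $\Psi_U$ is bounded for fixed $n$ and $L$ by (\ref{Eq:Rate}). A change of variables and dominated convergence give, for the conditional expectation $\Ex_n$ and every bounded measurable $F$,
\begin{equation}\label{Eq:IBP}
\frac d{dt}\Big|_{t=0}\Ex_n[F\circ\Phi_t]=\Ex_n[F\Psi_U].
\end{equation}
Complex fields are treated through their real and imaginary parts.

Take $u(x)=ve^{-\ii\kappa\cdot x}$ and $U=(u(x_1),\dots,u(x_n))$. By (\ref{Eq:IBP}) and the Cauchy--Schwarz inequality, it suffices to prove that $\Ex|\Psi_U|^2\le C|\kappa|^2L^2$. We have $\Psi_U=\sum_je^{-\ii\kappa\cdot x_j}G_j$, where
$$
G_j=\theta e^{\ii\kappa\cdot x_j}\,U\cdot\nabla f_j+\ii\kappa\cdot v,\qquad|G_j|\le C|\kappa|d_j\varrho_j^5 .
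$$
The variable $G_j$ depends only on the types, and the positions relative to $x_j$, of the nuclei in $B(x_j,2\varrho_j)$.

{\bf 4. Localization.} Fix $j$ and an integer $b\ge1$. Let $\chi$ be a smooth function equal to $1$ on $B(0,3b)$ and to $0$ outside $B(0,4b)$, with $|\nabla\chi|\le C/b$ and $|\nabla^2\chi|\le C/b^2$. If $b>L/10$, take $\chi\equiv1$ instead. Put
$$
\tilde u(x)=\chi(x-x_j)\big(u(x)-u(x_j)\big),\qquad\tilde U=(\tilde u(x_1),\dots,\tilde u(x_n)).
$$
The first two derivatives of $\tilde u$ are bounded by $C|\kappa|$, and the $j$th component of $\tilde U$ vanishes identically. By (\ref{Eq:Rate}),
$$
|\Psi_{\tilde U}|\le C|\kappa|\sum_{l:\ \dist(x_l,x_j)\le8b+2\varrho_l}d_l\varrho_l^5 .
$$
The flows of the real and imaginary parts of $U-\tilde U$ translate the configuration in $B(x_j,3b)$ rigidly, and no other nucleus enters this disc. They therefore preserve $G=\overline{G_j}\,\mathbf 1\{\varrho_j=b\}$. By (\ref{Eq:IBP}),
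$$
\Ex_n\big[e^{\ii\kappa\cdot x_j}G\,\Psi_U\big]=\ii(\kappa\cdot v)\,\Ex_nG+\Ex_n\big[e^{\ii\kappa\cdot x_j}G\,\Psi_{\tilde U}\big].
$$
Summing over $j$ and $b$ and removing the conditioning, we obtain
$$
\Ex|\Psi_U|^2\le C|\kappa|^2\sum_{Q,Q'}\Ex\Big[T_QT_{Q'}\mathbf 1\{\dist(Q,Q')\le8(T_Q+T_{Q'})\}\Big].
$$
By step 1, each expectation is at most $C(1+\dist(Q,Q'))^{-3}$. The double sum is therefore at most $CL^2$. \eop

\end{document}
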